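# On the Sufficiency of Learning Rate Tuning in Local Update Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charles and Konečný (2020) showed that on quadratic losses, FedAvg, Reptile and MAML minimize a surrogate loss, which gains conditioning at the price of a displaced minimizer. They asked how the weights $\Theta$ on the local gradients should be chosen for a given problem. We answer this for high-dimensional clients with independent random eigenbases, arbitrary minimizers and an arbitrary common spectrum without gaps. We compute the displacement exactly for every method. The formula reveals an *intrinsic condition number* $\kappa_*$, which can be exponentially smaller than that of the true loss. No $\Theta$ gets far below $\kappa_*$ without becoming nearly as biased as one-shot averaging, while FedAvg reaches $O(\kappa_*/\epsilon)$ with relative bias $\epsilon$. Our main lower bound holds for each spectrum separately. Any nonnegative $\Theta$ that at least halves the error of one-shot averaging is matched by FedAvg with the same number of local steps and a retuned client learning rate: the bias is no larger, and the condition number grows by at most an absolute factor. Negative weights break this barrier by an unbounded factor.

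## 1 Introduction

In a local update method, each client takes several gradient steps on its own loss and reports a weighted sum of the gradients it encountered. Equal weights give FedAvg (McMahan et al., 2017) and Reptile (Nichol et al., 2018). Keeping only the last gradient gives first-order MAML (Finn et al., 2017).

Charles and Konečný (2020) analyzed this family on quadratic losses with curvature in $[\mu,L]$. They proved that the server receives stochastic gradients of a surrogate loss determined by the client learning rate $\gamma$ and the weights $\Theta$. They bounded the condition number of the surrogate, and the distance from its minimizer to the true one. Their experiments suggest that tuning learning rates goes a long way, and they left the best choice of $\Theta$ open.

Those bounds, and their later refinements, describe worst cases. A worst-case bound cannot rank two methods on the problem at hand, so three questions remain.

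- On a given problem, how much ill-conditioning can local updates remove while staying accurate?
- Can a well-chosen $\Theta$ do anything that a well-chosen $\gamma$ cannot?
- Does it matter that the weights are required to be nonnegative?

We study these questions for clients whose Hessians are randomly oriented relative to one another. Our findings are as follows.

1. We give an exact formula for the distance between the minimizers of any two surrogates (Theorem 1). We also determine the actual condition number of each surrogate up to an absolute factor (Theorem 2).
2. We show that the removable ill-conditioning ends at an explicit number $\kappa_*$. A lower bound for all methods prevents going further (Theorem 3), and FedAvg gets there (Theorem 4). In one example, FedAvg lowers the condition number from about $\sqrt{L/\mu}$ to $O(\log^2(L/\mu))$ at any fixed relative bias.
3. We prove that tuned FedAvg is optimal among all nonnegative $\Theta$ on every spectrum, up to an absolute constant (Theorem 5), and we compute the resulting trade-off curve (Theorem 6). The lower bound also covers FedProx and learning rates that decay within a round.
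4. We identify optimal methods with signed weights (Theorem 7). On power-law spectra they improve the exponent of the trade-off (Corollary 8).

### 1.1 Related work

**Bias and conditioning.** Malinovsky et al. (2020) and Pathak and Wainwright (2020) also studied the incorrect fixed points of FedAvg. Charles and Konečný (2021) compare methods through the quantity $(\sqrt{L/\mu}-\sqrt\chi)/(\sqrt{L/\mu}+\sqrt\chi)$, where $\chi$ bounds the surrogate condition number uniformly over all populations. The sharpest result we know is due to Wang (2026). It shows that the least worst-case bias per unit of gradient heterogeneity is $(L-\mu\chi)/(2\mu L\sqrt\chi)$, and that both FedAvg and FedProx (Li et al., 2020) attain it. Mangold et al. (2024) reduce the bias of FedAvg by extrapolating across step sizes, which is close in spirit to using signed weights.

**Random matrices.** High-dimensional limits have been used to study one-shot averaging (Dobriban and Sheng, 2020) and personalization (Cheng et al., 2021). Our tools from free probability are classical. The parameter $\omega$ below is a subordination parameter (Biane, 1998), and our resolvent expansion and spectral estimates follow ideas of Haagerup (1997) and Lehner (2001). The barrier for nonnegative weights resembles the saturation of positive operators in approximation theory (Korovkin, 1960).

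**How this work differs.** In Wang's theorem, bias and conditioning are separate suprema, possibly attained on different populations. That theorem leaves open whether another $\Theta$ beats FedAvg on a given population, and Section 7.2 shows that this can happen by an unbounded factor. We measure both quantities on the same population and use the actual condition number in place of a uniform bound. This yields optimality for each spectrum and separates nonnegative from signed weights, which the worst case cannot do. The cost is our assumption on the eigenbases.

**Notation.** Vector norms are Euclidean and matrix norms are spectral. We write $a\asymp b$ when $a/b$ lies between two positive constants. The letter $C$ denotes an absolute constant. Our proofs allow $C=10^7$, which we expect is far from the best value.

## 2 Preliminaries

There are $N\ge2$ equally weighted clients, with losses
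$$f_i(x)=\tfrac12(x-c_i)^\top A_i(x-c_i),\qquad x\in\mathbb R^d.$$
Let $x^*$ minimize their average. Put $c=\frac1N\sum_ic_i$ and $\sigma_c^2=\frac1N\sum_i\|c_i-c\|^2$.

**Assumption 1.** *The probability measure $\nu$ has support $[\mu,L]$, where $0<\mu<L$. The matrix $D$ is diagonal, and its $j$-th entry is the $(j/d)$-quantile of $\nu$.*

**Assumption 2.** *We have $A_i=U_iDU_i^\top$ for independent, uniformly random orthogonal matrices $U_i$. The $c_i$ are arbitrary deterministic vectors with $\sigma_c>0$.*

**Scope of the model.** We fix $N$ and $\nu$ and let $d\to\infty$. The measure $\nu$ may have atoms or be arbitrarily uneven, and our absolute constants depend on neither $\nu$ nor $N$. The model describes strong heterogeneity, in which each client has its own directions of high curvature. Our results concern the surrogate loss itself, so they do not account for the variance of stochastic updates.

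### 2.1 LocalUpdate algorithms as filters

A client starts from the broadcast point $x$, computes $K$ successive gradients with learning rate $0\le\gamma<1/L$, and combines them with weights $\Theta=(\theta_1,\dots,\theta_K)$. Charles and Konečný (2020, Section 3) show that its expected output is $\phi(A_i)(x-c_i)$, where
$$\phi(\lambda)=\lambda Q(\lambda),\qquad Q(\lambda)=\sum_{k=1}^K\theta_k(1-\gamma\lambda)^{k-1}.\tag{1}$$

We call any continuous $\phi:[\mu,L]\to(0,\infty)$ a *filter*. Its surrogate loss has Hessian $\frac1N\sum_i\phi(A_i)$ and minimizer
$$x_\phi=\Big(\sum_i\phi(A_i)\Big)^{-1}\sum_i\phi(A_i)c_i .$$
The filter $\mathrm{id}(\lambda)=\lambda$ gives $x^*$. The constant filter $1$ gives the one-shot average $c$. A *FedAvg filter* is (1) with all $\theta_k=1$.

A filter is *admissible* if $Q(\lambda)=\phi(\lambda)/\lambda$ is convex and nonincreasing. Positive functions with these two properties are closed under sums and products. The following methods are therefore admissible.

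- Every nonzero $\Theta\ge0$. This is the whole family of Charles and Konečný, including FedAvg, first-order MAML and, on quadratics, MAML.
- FedProx, whose exact local solve gives $Q(\lambda)=1/(\lambda+\alpha)$.
- Nonnegative weights with learning rates $\gamma_j\in[0,1/L)$ that vary within a round, so that $Q(\lambda)=\sum_k\theta_k\prod_{j<k}(1-\gamma_j\lambda)$.

We judge a filter by two numbers. The first is $\kappa(\phi)$, the limit in probability of the condition number of its surrogate Hessian. The second is the *relative bias* $\mathcal B(\phi)\ge0$, defined by
$$\mathcal B(\phi)^2=\lim_{d\to\infty}\frac{\mathbb E\|x_\phi-x^*\|^2}{\mathbb E\|c-x^*\|^2}.$$
We prove below that both limits exist. One-shot averaging has $\kappa=\mathcal B=1$, and the true loss has $\mathcal B=0$.

### 2.2 Outline

Sections 3 and 4 compute the bias and the condition number. Section 5 proves a lower bound for all filters, and Section 6 shows that FedAvg is optimal among admissible ones. Section 7 gives two ways in which this optimality can fail. Omitted proofs are in the appendices.

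## 3 The exact distance between global minima

For each filter $\phi$, there is a unique $\omega_\phi>0$ such that
$$R_\phi:=\frac{\phi}{\phi+\omega_\phi}\quad\text{satisfies}\quad\int R_\phi\,d\nu=\frac1N.$$
Thus $\omega_\phi$ is the ridge level at which each client has effective dimension $d/N$. Rescaling $\phi$ does not change $R_\phi$. For two filters, define
$$G(\phi,\psi):=\frac{N^2}{N-1}\int R_\phi(1-R_\psi)\,d\nu=1-\frac{N^2}{N-1}\operatorname{Cov}_\nu(R_\phi,R_\psi).\tag{2}$$
We also set
$$g_\phi:=G(\phi,\phi)\in(0,1],\qquad\rho_\phi:=\sqrt{1-g_\phi},\qquad\delta_\phi:=\min_{[\mu,L]}(1-R_\phi).$$
The symbols $\omega,R,g,\rho$ without a subscript refer to $\phi=\mathrm{id}$. Since $\nu$ is not a point mass, $\rho>0$.

**Theorem 1.** *For any filters $\phi$ and $\psi$,*
$$\lim_{d\to\infty}\frac{\mathbb E\|x_\phi-x_\psi\|^2}{\sigma_c^2}=\frac N{N-1}\left(\frac1{g_\phi}+\frac1{g_\psi}-\frac2{G(\phi,\psi)}\right).$$

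In our model, this replaces the distance bounds of Charles and Konečný (2020, Section 6) by an identity. Because $G(1,\psi)=1$ for every $\psi$, it gives
$$\mathcal B(\phi)^2=\frac g{\rho^2}\left(\frac1g+\frac1{g_\phi}-\frac2{G(\mathrm{id},\phi)}\right)=\frac g{\rho^2}\sum_{k\ge1}\big(\rho^{2k}+\rho_\phi^{2k}-2t^k\big),\tag{3}$$
where $t=1-G(\mathrm{id},\phi)$. By (2) and Cauchy–Schwarz, $|t|\le\rho\rho_\phi$, so every term of the series is nonnegative.

The bias depends on a filter only through the bounded function $R_\phi$. Eigenvalues far above $\omega$ all have $R\approx1$, so local steps can shrink them enormously with little effect on the minimizer.

## 4 Surrogate loss conditioning

Earlier analyses bound the condition number by $\max\phi/\min\phi$. The actual value can be much smaller.

**Theorem 2.** *For every filter $\phi$,*
$$\max\left\{\Big(\frac{1+\rho_\phi}{1-\rho_\phi}\Big)^2,\ \frac1{4g_\phi\delta_\phi}\right\}\le\kappa(\phi)\le\frac{16}{g_\phi\delta_\phi}.$$

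We define the *intrinsic condition number* as
$$\kappa_*:=\Big(\frac{1+\rho}{1-\rho}\Big)^2=\frac{(1+\rho)^4}{g^2}.$$
It depends only on $\nu$ and $N$, and it satisfies $g^{-2}\le\kappa_*\le\kappa(\mathrm{id})\le L/\mu$.

**Analytic examples.** Three spectra show the range of possibilities.

*Two clusters.* Take $N=2$, and let $\nu$ converge weakly to equal point masses at $\mu$ and $L$. Then $\omega\to\sqrt{\mu L}$ and $\kappa_*\to L/\mu$.

*Log-uniform.* Take $N=2$, and let $\ln\lambda$ be uniform under $\nu$. Symmetry gives $\omega=\sqrt{\mu L}$. Since $dR=R(1-R)\,d\ln\lambda$,
$$g=\frac4{\ln(L/\mu)}\cdot\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.$$
As $L/\mu\to\infty$, we get $\kappa_*\sim\ln^2(L/\mu)$, whereas Theorem 2 gives $\kappa(\mathrm{id})\asymp\sqrt{L/\mu}\,\ln(L/\mu)$.

*Power law.* Fix $N$ and $p>0$. Let $\nu$ be the law of $\min(X,L)$, where $\Pr(X>u)=u^{-p}$ for $u\ge1$. As $L\to\infty$, the numbers $\omega,g,\rho$ converge to their positive counterparts for the law of $X$. Hence $\kappa_*\asymp1$ and $\kappa(\mathrm{id})\asymp L$, with constants depending on $N$ and $p$.

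## 5 Accurate methods cannot pass the intrinsic condition number

Our first lower bound applies to all filters, including those with signed weights.

**Theorem 3.** *Let $1\le\chi\le\kappa_*$ and $r=(\sqrt\chi-1)/(\sqrt\chi+1)$. Every filter with $\kappa(\phi)\le\chi$ satisfies*
$$\mathcal B(\phi)\ \ge\ \frac1\rho\sqrt{\frac{1-\rho^2r^2}{1-r^2}}\cdot\frac{\sqrt{\kappa_*}-\sqrt\chi}{\sqrt{\kappa_*}+\sqrt\chi}\ \ge\ \frac{\sqrt{\kappa_*}-\sqrt\chi}{\sqrt{\kappa_*}+\sqrt\chi}.$$

*Proof.* Theorem 2 gives $\rho_\phi\le r\le\rho$. By (3) and $|t|\le\rho\rho_\phi$,
$$\mathcal B(\phi)^2\ge\frac g{\rho^2}\sum_{k\ge1}(\rho^k-r^k)^2=\frac{1-\rho^2r^2}{\rho^2(1-r^2)}\Big(\frac{\rho-r}{1-\rho r}\Big)^2.$$
Finally, $(\rho-r)/(1-\rho r)=(\sqrt{\kappa_*}-\sqrt\chi)/(\sqrt{\kappa_*}+\sqrt\chi)$. ∎

The first inequality is sharp. In the two-cluster limit, take any increasing filter with $\phi(L)=\chi\phi(\mu)$, where $\chi<L/\mu$. Then $\kappa(\phi)\le\chi$, $\rho_\phi\to r$ and $t\to\rho r$, which gives equality in the limit.

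The last expression in Theorem 3 is the curve of Charles and Konečný (2021). Here it is a lower bound for each spectrum, with $\kappa_*$ in place of $L/\mu$.

## 6 Optimality of FedAvg/Reptile

### 6.1 Reaching the intrinsic condition number

By Theorem 3, a relative bias of at most $1/2$ forces $\kappa(\phi)\ge\kappa_*/9$. FedAvg attains this order.

**Theorem 4.** *Let $0<\epsilon\le1$. Every FedAvg filter $\psi$ with $\gamma K=\epsilon g/(600\,\omega)$ satisfies*
$$\mathcal B(\psi)\le\epsilon,\qquad\kappa(\psi)\le C\kappa_*/\epsilon.$$

Neither bound involves $L/\mu$. On the log-uniform spectrum, the surrogate has condition number $O(\epsilon^{-1}\ln^2(L/\mu))$, although $\max\psi/\min\psi$ is at least of order $\sqrt{L/\mu}$. On the power law, its minimizer is $O(\epsilon\sigma_c)$ from $x^*$ in root mean square. The distance bound of Charles and Konečný for the same parameters diverges as $L\to\infty$.

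### 6.2 Changing the weights does not help

On a particular spectrum, a tailored $\Theta$ might still have far less bias than FedAvg. Our main result excludes this.

**Theorem 5.** *Let $\phi$ be admissible with $\mathcal B(\phi)\le1/2$. There is a $\tau\ge0$ such that every FedAvg filter $\psi$ whose parameters satisfy $\gamma'K'=\tau$ has*
$$\mathcal B(\psi)\le\mathcal B(\phi),\qquad\kappa(\psi)\le C\kappa(\phi).$$
*If $\phi$ is given by (1) with $\Theta\ge0$, then $\tau\le\gamma K$. One may then take $K'=K$ and $\gamma'\le\gamma$.*

A filter with $\mathcal B(\phi)>1/2$ is already matched within a factor of two by one-shot averaging, which is the limit of FedAvg as $K\to\infty$.

> **For randomly oriented clients, tuning the client learning rate of FedAvg recovers the benefit of any nonnegative weights, up to an absolute constant.**

The reason is convexity. To cap the large eigenvalues at a level $s$, the function $Q$ must fall by a constant factor before $\lambda=2s$. A convex $Q$ cannot postpone this fall, so it distorts the smaller eigenvalues at a rate of order at least $1/s$. FedAvg achieves the same cap with distortion of that order.

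The same argument determines the trade-off curve. Define the probability measure $m$ and the number $\Lambda$ by
$$dm=\frac{N^2R(1-R)}{(N-1)g}\,d\nu,\qquad\Lambda=\frac1{\rho g\omega}\Big(\operatorname{Cov}_m(R,\lambda)^2+\mathbb E_m\big[R(1-R)(\lambda-\mathbb E_m\lambda)^2\big]\Big)^{1/2}.$$

**Theorem 6.** *We have $\Lambda\le52\kappa_*$. For $C\kappa_*\le\chi\le\kappa(\mathrm{id})/C$,*
$$\frac{\Lambda}{C\chi}\le\inf\{\mathcal B(\phi):\phi\text{ admissible},\ \kappa(\phi)\le\chi\}\le\frac{C\Lambda}\chi,$$
*and a FedAvg filter achieves the upper bound.*

For the log-uniform spectrum, $\mathbb E_m[1-R]=1/2$ and $\mathbb E_m[1/(1-R)]=2/g$. Since $1+\lambda/\omega=1/(1-R)$, we get $\operatorname{Cov}_m(R,\lambda/\omega)=\rho^2/g$, and hence $\Lambda\ge\rho\kappa_*/16$. So the dependence on both $\kappa_*$ and $\epsilon$ in Theorem 4 is optimal among admissible filters.

## 7 Where FedAvg stops being optimal

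### 7.1 Negative weights

By the Weierstrass theorem, (1) with real weights and $\gamma>0$ approximates any filter uniformly. Both $\mathcal B$ and $\kappa$ are continuous under such approximation. Allowing signed weights and arbitrary $K$ therefore amounts to allowing all filters. A small family contains the best of them.

**Theorem 7.** *For every filter $\phi$, there are $a\ge0$, $b\in\mathbb R$ and $0<r_-\le r_+<1$ such that the filter*
$$\psi=\frac u{1-u},\qquad u=\min\{r_+,\max\{r_-,aR+b\}\},$$
*satisfies $\mathcal B(\psi)\le\mathcal B(\phi)$, $\ \max\psi/\min\psi\le\max\phi/\min\phi$ and $\kappa(\psi)\le64\kappa(\phi)$.*

These clipped Möbius filters are exactly optimal for the uniform condition number $\max\phi/\min\phi$, and optimal within a factor of 64 for the actual one. They can cap the top of the spectrum while barely touching the rest.

**Corollary 8.** *For the power law of Section 4, there is a $C_1=C_1(N,p)$ with the following property. If $C_1\le\chi\le L/C_1$, the infimum of $\mathcal B(\phi)$ over filters (1) with $\kappa(\phi)\le\chi$ is*
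$$\asymp\chi^{-1}\ \text{ for nonnegative }\Theta,\qquad\asymp\chi^{-1-p/2}\ \text{ for real }\Theta.$$
*The implied constants depend only on $N$ and $p$.*

### 7.2 Shared eigenvectors

Theorem 5 needs some assumption on the eigenbases. Take $N=d=2$ and $L\ge2$, with
$$A_1=\operatorname{diag}(1,L),\quad A_2=\operatorname{diag}(1,L/2),\quad c_1=(0,1),\quad c_2=(0,0).$$
The relative bias is $6|v-2/3|$, where $v=\phi(L)/(\phi(L)+\phi(L/2))$.

If this is at most $1/2$, then $\phi(L/2)\le\frac57\phi(L)$. For FedAvg we have $\gamma\phi(\lambda)=1-(1-\gamma\lambda)^K\le1$, so $(1-\gamma L/2)^K\ge2/7$. Hence $\phi(L/2)\ge KL/7$. As $\phi(1)\le K$, the surrogate has condition number at least $L/7$.

Now take $\gamma>0$ and $\Theta=(1+\gamma\epsilon L,\gamma\epsilon L,\dots,\gamma\epsilon L)$. As $K\to\infty$, the filter tends to $\lambda+\epsilon L$. Its relative bias is $4\epsilon/(3+4\epsilon)$ and its condition number is at most $1+3/(4\epsilon)$, however large $L$ is.

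## 8 Open questions

Real clients probably lie between the two extremes above, sharing some curvature and differing in the rest. It would be useful to know how much shared structure is needed before nonnegative weights start to matter. Hessians of the form $\Sigma^{1/2}U_iDU_i^\top\Sigma^{1/2}$ are a natural test case.

The best constant in Theorem 5 is also unknown. Our value establishes the scaling, but it is too large to rule out gains of practical size.

Finally, Section 7.1 does not count local steps, and signed weights may amplify gradient noise. We have not tested whether their advantage survives these costs.

## Appendix A. Relation between random clients and free probability

We use the following published facts. Let $X_1,\dots,X_N$ be independent normalized GOE matrices. Let $s_1,\dots,s_N$ be free semicircular elements of a $C^*$-algebra with faithful tracial state $\operatorname{tr}$. For every noncommutative polynomial $P$, almost surely
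$$d^{-1}\operatorname{Tr}P(X)\to\operatorname{tr}P(s)\qquad\text{and}\qquad\|P(X)\|\to\|P(s)\|$$
(Voiculescu, 1991; Schultz, 2005).

We transfer these facts to our model by the coupling of Collins and Male (2014). Let $F$ be the semicircle distribution function followed by the quantile function of $\nu$. It is continuous because $\nu$ has no gaps. Take $U_i$ to be the eigenvector matrix of $X_i$, with eigenvalues in increasing order and independent random column signs. Then $U_i$ is uniformly distributed, and the semicircle law gives $\|A_i-F(X_i)\|\to0$.

The elements $a_i=F(s_i)$ are free with law $\nu$. Put $H_\phi=\sum_i\phi(a_i)$. Uniform approximation by polynomials gives two conclusions.

- The extreme eigenvalues of $\sum_i\phi(A_i)$ converge to the endpoints of the spectrum of $H_\phi$. So $\kappa(\phi)$ exists and is the ratio of these endpoints.
- Normalized traces of products of the matrices $\phi(A_i)$ and $(\sum_i\phi(A_i))^{-1}$, for any filters, converge to their free counterparts. They are bounded, so their expectations converge too.

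Let $\mathcal H$ be the completion of the algebra generated by the $a_i$ under $\langle x,y\rangle=\operatorname{tr}(x^*y)$, with norm $\|\cdot\|_2$. Left and right multiplications are bounded on $\mathcal H$, and left multiplication preserves spectra.

A *reduced word* of length $k$ is a product $u_1(a_{i_1})\cdots u_k(a_{i_k})$, where the real functions $u_j$ have $\nu$-mean zero and adjacent indices differ. The empty word is $1$. We need two standard consequences of freeness (Nica and Speicher, 2006).

**(F1)** Reduced words span a dense subspace of $\mathcal H$. Words with different index sequences are orthogonal. Words with the same sequence and with factors $u_j$ and $v_j$ have inner product $\prod_j\int u_jv_j\,d\nu$.

**(F2)** Let $\Pi_i$ project onto the closed span of the words with first index $i$. These projections are mutually orthogonal. Moreover $\mathcal H\cong L^2(\nu)\otimes\ker\Pi_i$, where $\phi(a_i)$ multiplies the first factor by $\phi$, and $1-\Pi_i$ projects that factor onto the constants.

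**Lemma 9.** *Scale $\phi$ so that $\omega_\phi=1$, and put $B_\phi=(1-NR_\phi)/(N-1)$. Let $Y$ be the sum of all reduced words whose factors equal $B_\phi$, including the empty word. Let $Y_i$ be the part with last index $i$. These series converge in $\mathcal H$, and the words of length $k\ge1$ contribute $\frac N{N-1}\rho_\phi^{2k}$ to $\|Y\|_2^2$. Furthermore,*
$$H_\phi^{-1}=\tfrac{N-1}NY,\qquad H_\phi^{-1}\phi(a_i)=(Y-Y_i)R_\phi(a_i).$$

*Proof.* The function $B_\phi$ has mean zero, and by (2),
$$(N-1)\int B_\phi B_\psi\,d\nu=1-G(\phi,\psi).\tag{4}$$
There are $N(N-1)^{k-1}$ index sequences of length $k$. So (F1) gives the stated contributions, and the series converge because $\rho_\phi<1$.

Removing the last factor of each word gives $Y_i=(Y-Y_i)B_\phi(a_i)$. Since $1+B_\phi=\frac N{N-1}(\phi+1)^{-1}$, it follows that
$$Y=\tfrac N{N-1}(Y-Y_i)(\phi(a_i)+1)^{-1}.\tag{5}$$
Multiply (5) on the right by $\phi(a_i)+1$ and sum over $i$, using $\sum_iY_i=Y-1$. This gives $YH_\phi=\frac N{N-1}$, which is the first identity. Multiplying (5) on the right by $\phi(a_i)$ then gives the second. ∎

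## Appendix B. Proof of results

### B.1 Results from Section 3

#### B.1.1 Theorem 1

Let
$$Z_i=\Big(\sum_j\phi(A_j)\Big)^{-1}\phi(A_i)-\Big(\sum_j\psi(A_j)\Big)^{-1}\psi(A_i).$$
Then $\sum_iZ_i=0$ and $x_\phi-x_\psi=\sum_iZ_i(c_i-c)$. By rotational invariance, $\mathbb E[Z_i^\top Z_j]=z_{ij}I$ for scalars $z_{ij}$. Exchangeability and $\sum_jZ_j=0$ give $z_{ii}=z$ and $z_{ij}=-z/(N-1)$ for $i\ne j$. Therefore
$$\mathbb E\|x_\phi-x_\psi\|^2=\tfrac N{N-1}\,\sigma_c^2\,Nz.$$

By Appendix A, $z\to\|w_\phi-w_\psi\|_2^2$, where $w_\phi=H_\phi^{-1}\phi(a_1)$. Scale both filters so that $\omega_\phi=\omega_\psi=1$, and write $G=G(\phi,\psi)$. There are $(N-1)^k$ index sequences of length $k$ that do not end in $1$. Apply Lemma 9, and split $R_\phi$ and $R_\psi$ into their means and centered parts. Then (F1) and (4) give
$$N\langle w_\phi,w_\psi\rangle=N\int R_\phi R_\psi\,d\nu\ \sum_{k\ge0}(1-G)^k=\frac1G-\frac{N-1}N,$$
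where the last step uses (2). Expanding $\|w_\phi-w_\psi\|_2^2$ proves the theorem. ∎

### B.2 Results from Section 4

#### B.2.1 Theorem 2

Scale $\phi$ so that $\omega_\phi=1$. Let $M=\max\phi$, so that $M+1=1/\delta_\phi$, and let $\bar\phi=\int\phi\,d\nu$. From $R_\phi\le\phi\le(M+1)R_\phi$ we get $1\le N\bar\phi\le M+1$. Write $\lambda_-$ and $\lambda_+$ for the spectral endpoints of $H_\phi$, and let $x\in\mathcal H$ be a unit vector.

*The upper endpoint.* We have $\lambda_+\ge\|\phi(a_1)\|=M$ and $\lambda_+\ge\operatorname{tr}H_\phi\ge1$. Splitting $x=\Pi_ix+(1-\Pi_i)x$ and using (F2) gives
$$\langle x,\phi(a_i)x\rangle\le2M\|\Pi_ix\|_2^2+2\bar\phi.$$
Summing over $i$ yields $\lambda_+\le2M+2N\bar\phi$. Thus $1/(2\delta_\phi)\le\lambda_+\le4/\delta_\phi$.

*The lower endpoint.* By Lemma 9, $\operatorname{tr}Y=1$ and $\|Y\|_2^2\ge1/g_\phi$. Hence
$$\lambda_-\le\frac{\operatorname{tr}H_\phi^{-1}}{\operatorname{tr}H_\phi^{-2}}\le2g_\phi.$$
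For the other direction, let $\beta=\int\phi/(\phi+\frac12)\,d\nu$. Then
$$N\beta-1=\frac N2\int\frac{\phi\,d\nu}{(\phi+\frac12)(\phi+1)}\ge\frac{N-1}{2N}g_\phi.\tag{6}$$
Since $\int(\phi+\frac12)^{-1}d\nu=2(1-\beta)$, Cauchy–Schwarz gives
$$\Big|\int u\,d\nu\Big|^2\le2(1-\beta)\int(\phi+\tfrac12)|u|^2\,d\nu\qquad\text{for }u\in L^2(\nu).$$
By (F2), this says $\phi(a_i)+\frac12\succeq(1-\Pi_i)/(2(1-\beta))$. Sum over $i$, and use $\sum_i\Pi_i\preceq1$, (6) and $1-\beta\le(N-1)/N$ to get
$$\lambda_-\ge\frac{N-1}{2(1-\beta)}-\frac N2=\frac{N\beta-1}{2(1-\beta)}\ge\frac{g_\phi}4.$$
The four endpoint estimates give both bounds involving $\delta_\phi$.

*The bound involving $\rho_\phi$.* We use the polynomial approximation argument of Demko et al. (1984). Let $r=(\sqrt{\kappa(\phi)}-1)/(\sqrt{\kappa(\phi)}+1)$. Chebyshev approximation provides polynomials $P_n$ of degree at most $n$ with
$$\|H_\phi^{-1}-P_n(H_\phi)\|\le2r^{n+1}/\lambda_-.$$
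The element $P_n(H_\phi)$ is a combination of reduced words of length at most $n$. So Lemma 9 gives $\|H_\phi^{-1}-P_n(H_\phi)\|_2\ge\frac12\rho_\phi^{n+1}$. Letting $n\to\infty$ shows that $\rho_\phi\le r$, as required. ∎

### B.3 Results from Section 6

From now on we divide all eigenvalues by $\omega$ and multiply all learning rates by $\omega$. This leaves $\mathcal B$, $\kappa$ and $\Lambda$ unchanged, and gives $\omega=1$ and $R=\lambda/(1+\lambda)$.

For a continuous function $h$ with $\mathbb E_mh=0$, define
$$V(h)=-\mathbb E_m[Rh],\qquad W(h)=\mathbb E_m[R(1-R)h^2],\qquad\mathcal N(h)=\sqrt{V(h)^2+W(h)}.$$
If $h$ is nonincreasing and vanishes at $\lambda_0$, then
$$V(h)=\mathbb E_m\big[\,|R-R(\lambda_0)|\,|h|\,\big]\ge0.\tag{7}$$
We call such an $h$ *$s$-steep* if also $|h(\lambda)|\ge s|\lambda-\lambda_0|$ on $[\mu,L]$.

To each filter we attach the function
$$h_\phi=\frac{R_\phi-R}{R(1-R)},$$
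which has $m$-mean zero. When $\phi=\lambda Q$ is scaled so that $\omega_\phi=1$, this equals
$$h_\phi=\frac{Q-1}{1+R(Q-1)}.\tag{8}$$
The right side is increasing in $Q$ and nonincreasing in $R$. So $h_\phi$ is nonincreasing for every admissible filter.

The constant filter is a useful special case. With $\lambda_0=1/(N-1)$, we have $|h_1|=|\lambda-\lambda_0|(1+\lambda)/(\lambda(1+\lambda_0))$. By (2), $V(h_1)=W(h_1)=\rho^2/g$. Thus
$$h_1\text{ is }\tfrac12\text{-steep},\qquad\mathcal N(h_1)=\rho/g.\tag{9}$$

We need four auxiliary lemmas. The first shows that $\mathcal N$ measures the bias.

**Lemma 10.** *Let $\phi$ be a filter with $V(h_\phi)\ge0$.*

1. *If $W(h_\phi)\le1/2$, then $g_\phi\ge g/2$ and $\rho\mathcal B(\phi)\le\sqrt2\,\mathcal N(h_\phi)$.*
2. *If $\mathcal B(\phi)\le1/2$, then $g_\phi\le4g$ and $\mathcal N(h_\phi)\le\sqrt{12}\,\rho\mathcal B(\phi)$.*

*Proof.* Write $V=V(h_\phi)$ and $W=W(h_\phi)$. Substituting $R_\phi=R+R(1-R)h_\phi$ into (2) gives
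$$G(\mathrm{id},\phi)=g(1+V),\qquad g_\phi=g(1+2V-W).$$
By (3),
$$\rho^2\mathcal B(\phi)^2=\frac{2V^2}{(1+V)(1+2V)}+\frac W{(1+2V)(1+2V-W)}.$$
Part 1 follows directly. For part 2, the right side is at least $(2V^2+W)/(1+2V)^2$. In particular $\sqrt2V/(1+2V)\le1/2$, so $1+2V\le2+\sqrt2<\sqrt{12}$. Both claims follow. ∎

The next lemma compares two functions that may change sign at different points.

**Lemma 11.** *Let $h$ and $\tilde h$ be continuous with $m$-mean zero, and let $h$ be nonincreasing. If $|\tilde h|\le|h|+\mathbb E_m|h|$ pointwise, then $\mathcal N(\tilde h)\le26\,\mathcal N(h)$.*

*Proof.* Write $E=\mathbb E_m|h|$, $V=V(h)$ and $W=W(h)$. Let $R_0$ be the value of $R$ at a zero of $h$. The positive and negative parts $h_\pm$ each have mean $E/2$.

The functions $(R_0-R)_+$ and $h_+$ are both nonincreasing, while $(R-R_0)_+$ and $h_-$ are both nondecreasing. Each pair therefore has nonnegative covariance, and (7) gives $E\cdot\mathbb E_m|R-R_0|\le2V$. Consequently,
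$$|V(\tilde h)|\le\mathbb E_m\big[|R-R_0|(|h|+E)\big]\le3V.$$

We next claim that
$$E^2\,\mathbb E_m[R(1-R)]\le64V^2+320W.\tag{10}$$
This is clear if $V\ge E/16$, so suppose $V<E/16$. Regard $h$ as a nonincreasing function of $R$. Replacing $(R,h)$ by $(1-R,-h)$ if necessary, we may assume $R_0\ge1/2$.

Let $S=\{h\ge E/8\}$, which has the form $\{R\le R_1\}$. By (7), $\mathbb E_m[h_+;R<1/4]\le4V<E/4$. Also $\mathbb E_m[h_+;S^c]\le E/8$. Hence $\mathbb E_m[h;S,R\ge1/4]\ge E/8$, and Cauchy–Schwarz gives
$$W\ge\frac{1-R_1}4\,\mathbb E_m[h^2;S,R\ge1/4]\ge\frac{(1-R_1)E^2}{256}.$$
Outside $S$ we have $R(1-R)\le1-R_1$, so $S^c$ contributes at most $256W$ to the left side of (10). On $S$ we have $E^2\le64h^2$, so $S$ contributes at most $64W$. This proves (10).

Finally, $W(\tilde h)\le2W+2E^2\,\mathbb E_m[R(1-R)]$. Therefore $\mathcal N(\tilde h)^2\le137V^2+642W\le26^2\mathcal N(h)^2$. ∎

The last two lemmas show that FedAvg distorts no more than any steep function, and that an admissible filter which improves conditioning must be steep.

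**Lemma 12.** *Let $\psi$ be a FedAvg filter with $0<\tau:=\gamma K\le g/600$. Then $\kappa(\psi)\le96/(g\tau)$. For every $s$-steep $h$,*
$$\rho\mathcal B(\psi)\le300\,(\tau/s)\,\mathcal N(h).$$

*Proof.* Scale $\psi$ to be $\lambda q$, where $q=\frac1K\sum_{k=0}^{K-1}(1-\gamma\lambda)^k$. On $[0,L]$, the function $1/q$ is nondecreasing, while
$$\frac1q-\tau\lambda=\frac K{\sum_{k=1}^K(1-\gamma\lambda)^{-k}}$$
is nonincreasing. So $1/q$ is $\tau$-Lipschitz and $1\le1/q\le1+\tau\lambda$.

Since $q\le1$, we have $\omega_\psi\le1$. Applying (6) to the identity filter gives
$$N\int\frac{\psi\,d\nu}{\psi+\frac12}\ge\frac N{1+\tau/2}\int\frac{\lambda\,d\nu}{\lambda+\frac12}\ge\frac{1+g/4}{1+\tau/2}\ge1,$$
so $\omega_\psi\ge1/2$. Because $\psi\le1/\tau$, it follows that $\delta_\psi\ge\tau/3$.

Put $P=\omega_\psi/q$. This function is $\tau$-Lipschitz and lies between $1/2$ and $1+\tau\lambda$. By (8),
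$$h_\psi=(1-P)w,\qquad w=\frac{1+\lambda}{P+\lambda}\in[\tfrac12,2].$$
Let $\lambda_0$ be the zero of $h$. From $\mathbb E_mh_\psi=0$ we obtain $|1-P(\lambda_0)|\le4\tau\,\mathbb E_m|\lambda-\lambda_0|$. Thus
$$|h_\psi|\le2\tau|\lambda-\lambda_0|+8\tau\,\mathbb E_m|\lambda-\lambda_0|\le\frac{8\tau}s\big(|h|+\mathbb E_m|h|\big).$$
Lemma 11 now gives $\mathcal N(h_\psi)\le208(\tau/s)\mathcal N(h)$.

Taking $h=h_1$ and using (9) shows that $W(h_\psi)\le(416/600)^2<1/2$. Part 1 of Lemma 10 therefore applies. It gives the bias bound, since $208\sqrt2<300$, and it gives $g_\psi\ge g/2$. Theorem 2 then bounds $\kappa(\psi)$. ∎

**Lemma 13.** *Let $\phi$ be admissible with $\mathcal B(\phi)\le1/2$, and write $\delta=\delta_\phi$.*

1. *We have $\delta\le4g$ and $\kappa(\phi)\ge1/(16g\delta)$.*
2. *If $\kappa(\mathrm{id})>768\,\kappa(\phi)$, then $h_\phi$ is $(\delta/5)$-steep. If in addition $\phi$ is given by (1) with $\Theta\ge0$, then $\gamma K\ge\delta/4$.*

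*Proof.* By (2), $\delta\le g_\phi$. Lemma 10 gives $g_\phi\le4g$, and Theorem 2 completes part 1.

For part 2, note first that $L\ge2/\delta$. Otherwise Theorem 2 would give
$$\kappa(\mathrm{id})\le\frac{16(1+L)}g\le\frac{48}{g\delta}\le768\,\kappa(\phi).$$

Scale $\phi=\lambda Q$ so that $\omega_\phi=1$. Then $\phi\le1/\delta$. At a zero $\lambda_0$ of $h_\phi$ we have $Q(\lambda_0)=1$, so $\lambda_0\le1/\delta$. The point $2/\delta$ therefore lies in $(\lambda_0,L]$, and $Q(2/\delta)\le1/2$.

Let $\ell(\lambda)=1-\frac\delta4(\lambda-\lambda_0)$. The convex function $Q-\ell$ vanishes at $\lambda_0$ and is nonpositive at $2/\delta$. Hence $Q\le\ell$ on $[\lambda_0,2/\delta]$ and $Q\ge\ell$ on $[\mu,\lambda_0]$. On both intervals $1/2\le\ell\le5/4$, so (8) gives
$$|h_\phi|\ge\frac{|\ell-1|}{1+R(\ell-1)}\ge\frac\delta5|\lambda-\lambda_0|.$$
For $\lambda>2/\delta$, we have $R-R_\phi\ge\delta-1/(1+\lambda)\ge\delta/2$ and $R(1-R)\le1/\lambda$. So $|h_\phi|\ge\delta\lambda/2$ there. This proves steepness.

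If $\phi$ is given by (1) with $\Theta\ge0$, then $\sum_k\theta_k\ge Q(\lambda_0)=1$. Consequently,
$$\tfrac12\ge Q(2/\delta)\ge(1-2\gamma/\delta)^K\ge1-2\gamma K/\delta,$$
which is the last claim. ∎

#### B.3.1 Theorem 4

Here $\tau=\epsilon g/600$. Lemma 12 and (9) give $\mathcal B(\psi)\le600\tau/g=\epsilon$. Lemma 12 also gives $\kappa(\psi)\le57600/(\epsilon g^2)\le57600\,\kappa_*/\epsilon$. ∎

#### B.3.2 Theorem 5

If $\kappa(\mathrm{id})\le768\,\kappa(\phi)$, take $\tau=0$. The FedAvg filter is then a multiple of $\mathrm{id}$ and has no bias.

Otherwise take $\tau=\delta_\phi/6000$. By Lemma 13, $\tau\le g/600$ and $h_\phi$ is $(\delta_\phi/5)$-steep. Lemma 12 and part 2 of Lemma 10 give
$$\rho\mathcal B(\psi)\le\tfrac14\,\mathcal N(h_\phi)\le\tfrac{\sqrt{12}}4\,\rho\mathcal B(\phi)\le\rho\mathcal B(\phi).$$
Lemmas 12 and 13 also give
$$\kappa(\psi)\le\frac{96\cdot6000}{g\delta_\phi}\le96\cdot6000\cdot16\,\kappa(\phi)\le10^7\kappa(\phi).$$
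When $\phi$ comes from a nonnegative $\Theta$, Lemma 13 shows that $\tau\le\gamma K$. ∎

#### B.3.3 Theorem 6

The function $h_0=\mathbb E_m\lambda-\lambda$ is $1$-steep, and $\mathcal N(h_0)=\rho g\Lambda$. Any $s$-steep $h$ satisfies $|h_0|\le(|h|+\mathbb E_m|h|)/s$. So by Lemma 11,
$$\rho g\Lambda\le26\,\mathcal N(h)/s.\tag{11}$$
With (9), this gives $\Lambda\le52/g^2\le52\kappa_*$.

For the upper bound, take FedAvg with $\tau=96/(g\chi)$. The lower limit on $\chi$ ensures that $\tau\le g/600$. Lemma 12 with $h=h_0$ gives $\kappa(\psi)\le\chi$ and $\mathcal B(\psi)\le28800\,\Lambda/\chi$.

For the lower bound, let $\phi$ be admissible with $\kappa(\phi)\le\chi$. Since $\Lambda/\chi<1/2$, we may assume $\mathcal B(\phi)\le1/2$. The upper limit on $\chi$ lets us apply both parts of Lemma 13. Thus $h_\phi$ is $s$-steep with $s=1/(80g\chi)$. By (11) and Lemma 10,
$$\Lambda\le26\cdot80\sqrt{12}\,\chi\,\mathcal B(\phi).\qquad∎$$

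### B.4 Results from Section 7

#### B.4.1 Theorem 7

In this proof, norms and inner products are those of $L^2(\nu)$. Let $[r_-,r_+]$ be the range of $R_\phi$. Let $\mathcal K$ be the closed convex set of functions with values in this range and mean $1/N$.

For $a\ge0$, choose $b$ so that $u_a=\min\{r_+,\max\{r_-,aR+b\}\}$ has mean $1/N$. Then $u_a$ is the point of $\mathcal K$ nearest to $aR+b$. All members of $\mathcal K$ have the same mean, so it is also the point nearest to $aR$. Hence $u_a$ depends continuously on $a$, and
$$\|u_a\|^2-2a\langle R,u_a\rangle\le\|v\|^2-2a\langle R,v\rangle\qquad\text{for all }v\in\mathcal K.\tag{12}$$
In particular, $\langle R,u_a\rangle\to\sup_{v\in\mathcal K}\langle R,v\rangle$ as $a\to\infty$.

If $\langle R,u_0\rangle\ge\langle R,R_\phi\rangle$, take $a=0$. Otherwise $R_\phi$ is not constant, so it stays strictly inside $(r_-,r_+)$ on some closed interval of positive length. As $\nu$ has full support, a small mean-zero perturbation on that interval increases $\langle R,R_\phi\rangle$. The supremum therefore exceeds $\langle R,R_\phi\rangle$, and we can choose $a$ with $\langle R,u_a\rangle=\langle R,R_\phi\rangle$.

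In both cases $\langle R,u_a\rangle\ge\langle R,R_\phi\rangle$, and (12) gives $\|u_a\|\le\|R_\phi\|$. The filter $\psi=u_a/(1-u_a)$ has $R_\psi=u_a$. By (2),
$$G(\mathrm{id},\psi)\le G(\mathrm{id},\phi),\qquad g_\psi\ge g_\phi.$$
So (3) gives $\mathcal B(\psi)\le\mathcal B(\phi)$. The range of $R_\psi$ lies inside that of $R_\phi$, which gives the bound on $\max\psi/\min\psi$ and also $\delta_\psi\ge\delta_\phi$. Theorem 2 then gives $\kappa(\psi)\le64\kappa(\phi)$. ∎

#### B.4.2 Corollary 8

Constants here depend on $N$ and $p$. Taking $C_1$ large makes $L\ge C_1^2$ large. By Section 4, the original $\omega$ and the numbers $g,\rho,\kappa_*$ are then $\asymp1$, and $\kappa(\mathrm{id})\asymp L$. After rescaling to $\omega=1$, we have $\nu(\lambda>u)\asymp u^{-p}$ for $1\le u<L$.

*Nonnegative weights.* The measure $R(1-R)\,dm$ has density bounded below on an interval whose length is bounded below. So $\Lambda$ is bounded below, and $\Lambda\le52\kappa_*$ gives $\Lambda\asymp1$. Theorem 6 proves the claim.

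*Real weights, lower bound.* If $\kappa(\phi)\le\chi$, Theorem 2 gives $\delta_\phi\ge1/(4\chi)$. Hence $R-R_\phi\ge1/(8\chi)$ for $\lambda>8\chi$. The first term of the series in (3) equals $\frac{N^2}{N-1}\int(R-R_\phi)^2d\nu$, which is therefore at least of order $\chi^{-2-p}$.

*Real weights, upper bound.* Let $s=128/(g\chi)$ and $e=(R-1+s)_+$. Then $0\le e\le s$, and $e$ vanishes outside a set of measure $O(s^p)$. Put $u=R-e+\int e\,d\nu$. For $C_1$ large, $0<u\le1-s/2$. So $\psi=u/(1-u)$ is a filter with $R_\psi=u$ and $\delta_\psi\ge s/2$.

We have $W(h_\psi)=O(s^{2+p})$. The number $V(h_\psi)$ is a bounded positive multiple of $\operatorname{Cov}_\nu(R,e)$, which is nonnegative and $O(s^{1+p})$. Part 1 of Lemma 10 gives $\mathcal B(\psi)=O(\chi^{-1-p/2})$ and $g_\psi\ge g/2$. By Theorem 2, $\kappa(\psi)\le64/(gs)=\chi/2$. A sufficiently close uniform approximation of the form (1) completes the proof. ∎
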